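# Possibilistic influence diagrams without a common scale: complexity and approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A possibilistic influence diagram (PID) needs only ordinal data, but it needs all of them on one scale. We ask what can be decided when its tables are filled in on several ordinal scales which share only their end points. A strategy is *necessarily optimal* if it is optimal for every way of merging these scales. On a common scale, optimistic optimisation is NP-complete and pessimistic optimisation is PSPACE-complete. We show that, with an unbounded number of scales, the existence of a necessarily optimal strategy is still PSPACE-complete for the pessimistic criterion, but is NEXP-complete for the optimistic one. The latter holds even for a hidden Markov chain with a bounded number of states, followed by one binary decision. For a fixed number $k\ge2$ of scales, the optimistic problem is $\Theta_2^p$-complete.

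We then look for the strategy most likely to be optimal under a uniformly random merging. For the optimistic criterion with $h$ rounds of observation, we give an exponential-time algorithm of ratio $\rho_h$, where $\rho_0=1$ and $\rho_h=1-e^{-\rho_{h-1}}$. Unless EXP = NEXP, exponential time allows no larger constant for any fixed $h\ge1$, and no positive constant at all for the pessimistic criterion with one round.

*Keywords:* Possibility theory; Influence diagrams; Commensurability; Computational complexity

## 1. Introduction

Qualitative decision theory is intended for users who can rank events and outcomes but cannot put numbers on them. Garcia and Sabbadin [13] brought the optimistic and pessimistic criteria of Dubois and Prade [10] to influence diagrams. They found the optimistic problem NP-complete and the pessimistic one PSPACE-complete. The gap has a simple cause: an optimist only needs one good trajectory, and can therefore ignore every observation.

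Both criteria compare entries taken from different tables. The commensurability of uncertainty and preference is defended in [13] by the axiom that any two strategies can be compared. This axiom says that a common scale exists. It does not say that the analyst knows it. The user described in the introduction of [13] supplies orderings of the values of individual variables, and these leave open how an entry of one table compares with an entry of another. It is then natural to ask: *is there a strategy which is optimal however the scales are merged?* If there is, no further elicitation is needed.

We answer this question as follows. Each problem is complete for the class shown, and the first column recalls the threshold problems of [13].

| Criterion | Common scale | Fixed number $k\ge 2$ of scales | Unbounded number of scales |
|---|---|---|---|
| Optimistic | NP | $\Theta_2^p$ | **NEXP** |
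| Pessimistic | PSPACE | PSPACE | PSPACE |
| Optimistic, unobservable | NP | $\Theta_2^p$ | $\Sigma_3^p$ |
| Pessimistic, unobservable | $\Sigma_2^p$ | $\Theta_3^p$ | $\Sigma_3^p$ |

Unless PSPACE = NEXP, the last column reverses the ranking of the two criteria. The reason is that an optimist who does not know the scale can use different observations to prepare for different mergings. The NEXP-hardness holds on chains which are solved in linear time once a common scale is given. Requiring dynamic consistency forbids this use of observations, and brings the problem down to PSPACE.

When no strategy suits all mergings, one may try to suit as many as possible. We determine the best constant ratio achievable in exponential time, assuming EXP ≠ NEXP. For the optimist it is $0.632\ldots$ with one round of observation, $0.468\ldots$ with two and $0.374\ldots$ with three. For the pessimist there is no positive constant ratio.

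Several earlier works are related to ours. Dubois, Fargier and Perny [9] give up commensurability by changing the decision rule, whereas we keep the rule and treat the scale as unknown. Symbolic possibilistic weights appear in [5]. Necessarily optimal solutions are studied for incomplete soft constraints in [15], and unknown ordinal rewards for stochastic MDP in [19]. The closest sequential possibilistic results concern explicit decision trees on a common scale [3,4], where dynamic programming is known to fail for some criteria. We know of no previous study of necessary optimality in PID.

Our approximation results use tools developed for covering problems. The algorithm uses the tree rounding of [14]; for trees of our kind, [8] proves a coverage probability inversely proportional to the depth. The lower bound nests Feige's construction for maximum coverage [11], which yields the constant $1-1/e$. Multi-stage hardness constructions are also used for the cost of group Steiner trees [16,20]. What we add here is an exact constant for each depth, and its transfer to random mergings of scales.

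Section 2 defines PID with several scales. Section 3 proves the complexity results, and Section 4 presents the approximation algorithm and the lower bounds.

## 2. Possibilistic influence diagrams with several scales

### 2.1. The two criteria

A PID is a directed acyclic graph on state variables, decision variables $D_1,\dots,D_p$ and utility nodes. Each state variable has a conditional possibility table, and each utility node has a satisfaction table. Tables are given explicitly, and every conditional distribution contains the entry $1$.

The state variables are partitioned into $I_0,\dots,I_p$. Those of $I_{j-1}$ are observed just before $D_j$ and do not descend from $D_j,\dots,D_p$. Those of $I_p$ are *hidden*. A strategy $\delta$ chooses $D_j$ as a function of $I_0\cup\dots\cup I_{j-1}$. The number of *rounds* is the number of non-empty sets among $I_0,\dots,I_{p-1}$, and the PID is *unobservable* if this number is $0$.

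A *trajectory* $t=(x,d)$ instantiates all variables. The trajectories of $\delta$ form the set $T(\delta)=\{(x,\delta(x))\}$. Let $\pi(t)$ and $\mu(t)$ be the smallest possibility entry and the smallest satisfaction entry selected by $t$. On the scale $[0,1]$, the optimistic and pessimistic utilities are

$$u^*(\delta)=\max_{t\in T(\delta)}\min\{\pi(t),\mu(t)\},\qquad u_*(\delta)=\min_{t\in T(\delta)}\max\{1-\pi(t),\mu(t)\}.$$

We call a state variable *free* if it has no parent and all its values have possibility $1$. A Boolean circuit can be placed in a PID by using one state variable per gate, with possibility $1$ for the correct output and $0$ for the other. Gates are hidden unless stated otherwise.

### 2.2. Scales and calibrations

**Definition 1** *(Multi-scale PID).* In a *multi-scale PID*, table entries belong to $\{0,1\}\cup\Lambda$, where $\Lambda$ is a finite set of symbolic *levels*. The set $\Lambda$ is partitioned into totally ordered *scales*. Each scale is used either for possibilities only or for satisfactions only, and each table uses at most one scale. The scales are *private* if each is used in a single table.

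**Definition 2** *(Necessary optimality).* A *calibration* is a map $c:\Lambda\to[0,1]$ which is non-decreasing on each scale. It turns the diagram into an ordinary PID. A strategy is *necessarily optimal*, for a given criterion, if it is optimal under every calibration.

Utilities are continuous in $c$. The notion is therefore unchanged if we only allow injective calibrations with values in $(0,1)$, since these are dense.

**Example 1.** In a variant of the omelette problem, the sixth egg is hidden. It is rotten with possibility $1$ and fresh with possibility $b$. Discarding it gives satisfaction $a$. Pouring it in gives $1$ if it is fresh and $0$ otherwise. The optimistic utilities of the two decisions are $a$ and $b$, so neither is necessarily optimal.

Now let the cook first observe a free coin, which influences nothing. The strategy "discard on heads, pour on tails" has utility $\max(a,b)$ and is necessarily optimal. Thus even an irrelevant observation can be useful to an optimist.

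A calibration is *crisp* if its values are in $\{0,1\}$. A strategy *wins* a crisp calibration if its utility under it is $1$. The calibration is *winnable* if some strategy wins it.

**Proposition 1** *(Reduction to crisp calibrations). For either criterion, a strategy is necessarily optimal if and only if it wins every winnable crisp calibration.*

**Proof.** Necessity is immediate. Conversely, let $c$ be a calibration with optimal utility $\alpha>0$. Define a crisp calibration $c'$ by $c'(\lambda)=1$ iff $c(\lambda)\ge\alpha$. For possibility levels under the pessimistic criterion, use instead $c'(\lambda)=1$ iff $c(\lambda)>1-\alpha$. By the formulas above, a strategy has utility at least $\alpha$ under $c$ iff it wins $c'$. So $c'$ is winnable, and its winners are optimal under $c$. □

### 2.3. Test diagrams

Several reductions use the following device, in which the calibration selects a word.

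**Definition 3** *(Test diagram).* A *test diagram* has hidden binary roots $W_1,\dots,W_M$, with $M\ge2$ even. The value $W_j=0$ has possibility $1$, and $W_j=1$ has possibility $\lambda_j$. Each $\lambda_j$ forms a scale by itself, and all other entries are $0$ or $1$. A circuit decides whether a trajectory *passes*. There is one utility node:

- if $W$ is *balanced* (it has exactly $M/2$ ones), the satisfaction is $1$ iff the trajectory passes;
- otherwise, it is $1$ iff $W$ has more than $M/2$ ones (optimistic version), or fewer than $M/2$ ones (pessimistic version).

Given a balanced word $w$, consider the trajectories of $\delta$ with $W=w$ and no zero possibility entry. We say that $\delta$ *handles* $w$ if one of them passes (optimistic version), or if all of them pass (pessimistic version).

**Proposition 2** *(Optimality in test diagrams). Let $c$ be injective, and let $w_c$ be the balanced word marking its $M/2$ largest levels. A strategy is optimal under $c$ iff it handles $w_c$ or no strategy does. Hence a strategy is necessarily optimal iff it handles every word that some strategy handles.*

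**Proof.** Let $\beta>\gamma$ be the $(M/2)$-th and $(M/2+1)$-th largest levels. The word $w_c$ has possibility $\beta$. Every other word with at least $M/2$ ones has possibility at most $\gamma$, and some word with $M/2+1$ ones has possibility $\gamma$. By normalisation, each word extends to a trajectory of $\delta$ whose other possibility entries are $1$.

So $u^*(\delta)$ is $\beta$ if $\delta$ handles $w_c$, and $\gamma$ otherwise. In the pessimistic version, $u_*(\delta)$ is $1-\gamma$ if $\delta$ handles $w_c$, and $1-\beta$ otherwise. Finally, every balanced word is $w_c$ for some $c$. □

## 3. Complexity results

**Definition 4** *(Optimistic and pessimistic necessary optimality (ONO, PNO)).*
INSTANCE: A multi-scale PID.
QUESTION: Is some strategy necessarily optimal for $u^*$ (ONO), respectively for $u_*$ (PNO)?

All reductions are polynomial-time many-one reductions.

### 3.1. Complexity of the optimistic problem

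We first need a hard problem that a chain with few states can check. Read a word $w\in\{0,1\}^N$, with $N=3(m+1)$, as three tracks interleaved bit by bit. Track $i$ consists of an *address* $x^i\in\{0,1\}^m$ followed by a *sign* $s^i$. A *program of width $K_0$* is a deterministic automaton with $K_0$ states whose transitions may depend on the position in $w$.

The *guessing problem* asks, given a program, whether there are functions $f_1,f_2,f_3:\{0,1\}^m\to\{0,1\}$ such that every accepted word satisfies $f_i(x^i)=s^i$ for some $i$. The next result is in the spirit of known results on inputs described by decision diagrams [12].

**Proposition 3** *(Guessing problem). There is a constant $K_0$ for which the guessing problem is NEXP-hard.*

**Proof.** There is a fixed set of tiles, with fixed horizontal and vertical compatibility relations, for which the following is NEXP-hard ([6, Theorem 6.1.2], in the form of [18, Corollary 3.3]). Given tiles $\theta_0,\dots,\theta_{n-1}$, can the torus $(\mathbb Z/2^{n+1}\mathbb Z)^2$ be tiled with $\theta_j$ in cell $(j,0)$ for all $j<n$?

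Introduce Boolean variables $T_\theta(u,v)$ and $Y(u,v)$ for each cell, and the following clauses:

1. Each cell carries exactly one tile.
2. $\neg T_\theta(u,v)\vee\neg T_{\theta'}(u+1,v)$ for each horizontally incompatible pair, and likewise vertically.
3. $Y(0,1)$ and, for all $u$ and $0\le j<n$,
$$Y(u,2^j)\to Y(u+1,2^{j+1}),\qquad Y(u,2^j)\to T_{\theta_j}(u,0).$$

The third group forces $Y(j,2^j)$, and hence the initial condition. Conversely, a tiling satisfies all clauses if $Y$ is made true exactly on the pairs $(j,2^j)$, $0\le j\le n$. So the formula is satisfiable iff a tiling exists. We split the long clauses of the first group using a constant number of auxiliary variables per cell, and repeat literals in short clauses. Every clause then has three literals.

The address of a variable is its predicate name, of constant length, followed by the bits of $u$ and $v$ in alternation, least significant first. A clause thus becomes a word with three tracks, the signs being the values which satisfy its literals.

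These words fall into a constant number of families. Each family is recognised with constant memory, since it suffices to store the names and to check signs, constants, equalities, increments, doublings and the presence of a single $1$. For the last family, the program compares the stored tile with $\theta_j$ when it meets that $1$ in bit $j$.

Finally, add the family of words with $x^1=x^2=x^3$ whose signs are not all equal. Such a word excludes exactly the opposite triple of values at that address, so this family expresses $f_1=f_2=f_3$. The product of the programs for all families recognises their union with constant width. □

**Proposition 4** *(Optimistic necessary optimality). ONO is NEXP-complete. There is a constant $K$ such that hardness holds with domains of size at most $K$ and a single binary decision, in each of the following cases:*

*(a) the diagram is a hidden Markov chain followed by the decision, and the scales are private;*

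*(b) the diagram is a fully observed Markov chain, controlled at one step, and each level occurs in at most two tables.*

**Proof.** 1) ONO is in NEXP: Guess a strategy as a table of exponential size. Check the condition of Proposition 1 by enumerating the trajectories and the at most $2^{|\Lambda|}$ crisp calibrations. Since every trajectory belongs to some strategy, a crisp calibration is winnable iff some trajectory has $\pi=\mu=1$.

2) Hardness in case (a): Given a program, build a hidden chain $X_0\to\dots\to X_N$. The state $X_j$ records a *role* $i\in\{0,1,2,3\}$, a bit $w_j$, the state of the program after reading $w_1\dots w_j$, and, if $i\ge1$, the latest bit of track $i$. The tables are as follows.

- In $X_0$, each role has possibility $1$ and the other components have fixed initial values.
- At step $j$, the bit $w_j=0$ has possibility $1$ and $w_j=1$ has possibility $b_j$. The role is kept, and the other components are updated deterministically.
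- A utility node on $X_j$ gives $a_j$ if $w_j=0$, and $1$ otherwise.
- An observed child of $X_j$ shows the role $i$. It also shows $w_j$ when $i\ge1$ and $j$ is an address position of track $i$.
- The binary decision $D$ follows all observations. A last utility node, on $(X_N,D)$, gives $1$ if $i=0$ and the program rejects, or if $i\ge1$ and $D=s^i$. Otherwise it gives $0$.

Each $a_j$ and each $b_j$ forms a scale by itself.

In role $i\ge1$ the decision maker sees exactly $i$ and $x^i$, and in role $0$ the decision is irrelevant. A strategy therefore amounts to a triple $(f_1,f_2,f_3)$. Say that it *covers* $w$ if $w$ is rejected or $f_i(x^i)=s^i$ for some $i$. Under a calibration $c$,

$$u^*(\delta)=\max_{w\text{ covered by }\delta}\nu_c(w),\qquad \nu_c(w)=\min\Big\{\min_{j:\,w_j=1}c(b_j),\ \min_{j:\,w_j=0}c(a_j)\Big\}.\tag{1}$$

A strategy covering all words is thus necessarily optimal. Suppose instead that $\delta$ does not cover $w$. Put $c(b_j)=w_j$ and $c(a_j)=1-w_j$, so that $\nu_c$ is the indicator function of $w$. Then $\delta$ has utility $0$, while any strategy with $f_1(x^1)=s^1$ has utility $1$. Hence a necessarily optimal strategy exists iff the guessing problem has a solution.

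3) Hardness in case (b): The chain now has $2N$ steps and makes two passes over the positions $1,\dots,N$. The decision is taken between the passes, knowing all previous states, and is stored in the state.

In role $i\ge1$, the first pass draws the address bits of track $i$. The second pass draws all other bits and stores $s^i$. In role $0$, all bits are drawn in the second pass, which runs the program. Drawing bit $j$ uses $b_j$ and $a_j$ as before, in either pass. A step which draws nothing is deterministic and has satisfaction $1$. The last utility node applies the same test as in (a).

Each bit is drawn once, and the decision again depends exactly on $i$ and $x^i$. So (1) holds, with the same conclusion. □

Once these diagrams are calibrated, an optimal strategy is found in linear time: try both values of $D$ and run max–min dynamic programming along the chain. Without calibration the problem is not even in NP, since NP ≠ NEXP.

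### 3.2. Complexity of the pessimistic problem

**Proposition 5** *(Pessimistic necessary optimality). PNO is PSPACE-complete. Hardness holds with two private scales.*

**Proof.** 1) PNO is in PSPACE: Call $t$ *harmful* if $\pi(t)=1$ and $\mu(t)=0$ under some winnable crisp calibration. This can be tested in polynomial space, by enumerating crisp calibrations and applying [13, Proposition 2]. By Proposition 1, $\delta$ is necessarily optimal iff $T(\delta)$ contains no harmful trajectory. It remains to evaluate

$$\forall x_{I_0}\,\exists d_1\,\forall x_{I_1}\cdots\exists d_p\,\forall x_{I_p}\ \ (x,d)\text{ is not harmful},$$

which takes polynomial space.

2) Hardness: Given a quantified Boolean formula, make its existential variables decisions. Make its universal variables free and observed, in the order of the prefix. Then let a free coin be observed, and offer the decision of Example 1. The satisfaction is $1$ if the coin shows heads or the matrix is true. Otherwise the history is *critical*, and the satisfaction is that of Example 1. Here the egg is fresh with possibility $1$ and rotten with possibility $b$.

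If the formula is true, some strategy has utility $1$ under all calibrations. If it is false, every strategy meets a critical history. The crisp calibration $a=b=1$ is won exactly by discarding at all critical histories met, and $a=b=0$ exactly by pouring at all of them. No strategy wins both. □

### 3.3. Dynamic consistency

The strategy of Example 1 ceases to be necessarily optimal once the coin has been seen. One may wish to exclude such strategies.

A *history* $H$ lists the observations and decisions preceding some $D_j$. Let $V_c(H)$ be the maximum of $\min\{\pi,\mu\}$, under $c$, over all trajectories extending $H$. Call $\delta$ *consistent* if, for every $c$ and every history $H$ that $\delta$ produces, some trajectory of $\delta$ extending $H$ attains $V_c(H)$. Such a strategy is necessarily optimal for $u^*$.

**Proposition 6** *(Consistent optimism). The existence of a consistent strategy is PSPACE-complete.*

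**Proof.** 1) Membership: Call a decision $d$ *sound* at $H$ if $V_c(H,d)=V_c(H)$ for all $c$. By the thresholding in Proposition 1, it suffices to check crisp $c$, which takes polynomial space.

A consistent strategy only takes sound decisions at the histories it produces. The converse follows by backward induction, because $V_c(H,d)$ is the maximum of $V_c$ over the next histories. So we must decide whether the decision maker can always take a sound decision. This is a game of polynomial length.

2) Hardness: Use the diagram of Proposition 5, with the egg distributed as in Example 1. Every decision preceding the coin is sound, because heads still gives value $1$. A sound last decision exists iff the history is not critical. Critical histories can be avoided iff the formula is true. □

### 3.4. A fixed number of scales

This case includes the smallest relaxation of commensurability, with one scale for uncertainty and one for preference. Recall that $\Theta^p_{l+1}$ is polynomial time with one batch of parallel queries to a $\Sigma_l^p$ oracle.

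**Proposition 7** *(Fixed number of scales). For each fixed $k\ge2$, on diagrams with at most $k$ scales, ONO and unobservable ONO are $\Theta_2^p$-complete, and unobservable PNO is $\Theta_3^p$-complete.*

**Proof.** 1) Membership: There are at most $(|\Lambda|+1)^k$ crisp calibrations. For every $j$ up to this number, ask whether at least $j$ of them are winnable, and whether a single strategy wins at least $j$. By Proposition 1, we accept iff the two lists of answers agree.

For ONO, both questions are in NP: guess one winning trajectory for each of $j$ calibrations. These trajectories belong to a single strategy iff, for each $i$, any two which agree on $I_0\cup\dots\cup I_{i-1}$ agree on $D_i$. For unobservable PNO, a strategy is a vector $d$, so both questions are in $\Sigma_2^p$.

2) Hardness: We use the usual counting argument for parallel queries (see [7]). Take a $\Theta^p_{l+1}$ machine, $l\in\{1,2\}$, which asks $r-1$ queries on the given input. For $1\le j\le r$ define two $\Sigma_l^p$ statements:

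- $P_j$: at least $j-1$ queries are true.
- $C_j$: at least $j$ queries are true, or there are $j-1$ true queries such that the machine accepts when told that exactly these are true.

The input is accepted iff $P_j\to C_j$ for all $j$.

Build an unobservable diagram whose decisions choose a flag in $\{P,C\}$ and witnesses $y_1,\dots,y_r$. For $j\ge1$, *test $j$* evaluates the matrix of $P_j$ or $C_j$, according to the flag, on $y_j$. When $l=2$, the universal variables are free and hidden, and the test is *passed* if it succeeds for all their values. Test $0$ checks that the flag is $C$. A hidden root $J\in\{0,\dots,r\}$, with possibilities $b_0<\dots<b_r=1$, selects the test.

- Optimistic case ($l=1$): success gives $a_J$ and failure gives $0$, where $a_0>\dots>a_r$. The utility is the maximum of $\min(b_j,a_j)$ over the tests passed.
- Pessimistic case ($l=2$): success gives $1$ and failure gives $a_J$, where $a_0<\dots<a_r$. The utility is the minimum of $\max(1-b_j,a_j)$ over the tests not passed.

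Passing more tests never lowers the utility. Moreover, for each $j$, some crisp calibration is won exactly by passing test $j$. It sets $b_i=1$ iff $i\ge j$, and $a_i=1$ iff $i\le j$ (optimistic case) or iff $i>j$ (pessimistic case).

So a strategy is necessarily optimal iff it passes every test that can be passed. Test $0$ forces the flag $C$, and test $j$ can be passed iff $P_j\vee C_j$ holds. As the witnesses are chosen separately, such a strategy exists iff $P_j\to C_j$ for all $j$. □

### 3.5. The unobservable case

**Proposition 8** *(Unobservable necessary optimality). With an unbounded number of scales, unobservable ONO and unobservable PNO are $\Sigma_3^p$-complete. Hardness holds with private scales.*

**Proof.** 1) Membership: Under a crisp $c$, call a trajectory *good* if $\pi=\mu=1$, and *bad* if $\pi=1$ and $\mu=0$. By Proposition 1, the two problems read

$$\exists d\ \forall c,d',x'\ \exists x:\ (x',d')\text{ good}\Rightarrow(x,d)\text{ good},$$
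$$\exists d\ \forall c,d',x\ \exists x':\ (x,d)\text{ bad}\Rightarrow(x',d')\text{ bad}.$$

2) Hardness: Take a formula $\exists y\,\forall z\,\exists x\ \varphi(y,z,x)$ with non-empty blocks. We build test diagrams in which $x$ is free and hidden, and apply Proposition 2. A string is encoded by the balanced word made of that string and its complement. Balanced words of any other form always pass.

In the optimistic case, $W$ encodes $z$. The decision maker either proposes some $y$, and passes iff $\varphi(y,z,x)$, or bets on some $z'$, and passes iff $z=z'$. Every word is handled by a bet, and no bet handles all words. A proposal $y$ handles all words iff $\forall z\,\exists x\ \varphi(y,z,x)$.

In the pessimistic case, $W$ encodes $(y',z)$. The decision maker chooses $y$, and passes iff $y\ne y'$ and $\neg\varphi(y',z,x)$. Some strategy handles $(y',z)$ iff $\forall x\,\neg\varphi(y',z,x)$. Among these words, $y$ misses exactly those with $y'=y$. So $y$ is necessarily optimal iff $\forall z\,\exists x\ \varphi(y,z,x)$. □

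## 4. Approximation algorithm and lower bounds

Draw a calibration uniformly from the polytope of all calibrations. The *share* $\sigma(\delta)$ is the probability that $\delta$ is optimal, and $\sigma^*$ is the largest share. By continuity, $\sigma(\delta)=1$ iff $\delta$ is necessarily optimal.

For the optimistic criterion, optimality depends only on the ordering of the levels. This ordering is uniformly distributed on the set $\mathcal O$ of total orders extending the scales. The same holds for the pessimistic criterion after each possibility level $\lambda$ is replaced with $1-\lambda$. The share of a given strategy can therefore be computed in *exponential time*, by which we mean deterministic time $2^{\mathrm{poly}}$.

Let
$$\rho_0=1,\qquad \rho_h=1-e^{-\rho_{h-1}}.$$
This is the probability that a branching process with Poisson offspring of mean $1$ survives $h$ generations.

### 4.1. An algorithm for the optimistic criterion

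**Proposition 9** *(Approximation algorithm). Given a multi-scale PID with $h$ rounds, a strategy of optimistic share at least $\rho_h\sigma^*$ can be computed in exponential time.*

**Proof.** Unfold the diagram into a decision tree, leaving out $I_p$ and treating each round as a single chance level. A strategy keeps one child of each decision node and all children of each chance node.

For $o\in\mathcal O$, the value of a leaf is the maximum of $\min\{\pi,\mu\}$ over the hidden variables. Let $G_o$ be the set of leaves of greatest value. Every leaf belongs to some strategy, so a strategy is optimal for $o$ iff its subtree meets $G_o$.

Consider the following linear program, where $v'$ ranges over the children of $v$. Maximise the average of $y_o(\mathrm{root})$ over $o\in\mathcal O$, subject to:

- $z(\mathrm{root})=1$, $z(v)=\sum z(v')$ at decision nodes, and $z(v')=z(v)$ at chance nodes;
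- $y_o(v)=\sum y_o(v')$ at all inner nodes, and $y_o(v)=0$ at leaves outside $G_o$;
- $0\le y_o(v)\le z(v)$ at all nodes.

The program has exponential size. Its optimum is at least $\sigma^*$: let $z$ indicate a best strategy, and let $y_o$ indicate one of its paths to $G_o$ when there is one.

Solve the program. Independently at each decision node with $z(v)>0$, choose the child $v'$ with probability $z(v')/z(v)$; elsewhere choose arbitrarily. Let $P_o(v)$ be the probability that the subtree kept below $v$ meets $G_o$. If there are $k$ chance levels at or below $v$, we claim that

$$z(v)P_o(v)\ge\rho_k\,y_o(v).\tag{2}$$

This is clear at leaves and when $z(v)=0$. At a decision node, both sides are sums over the children. At a chance node, put $\xi=y_o(v)/z(v)\in[0,1]$. By independence and induction,

$$P_o(v)\ge1-\prod_{v'}\Big(1-\rho_{k-1}\frac{y_o(v')}{z(v)}\Big)\ge1-e^{-\rho_{k-1}\xi}\ge\rho_k\,\xi,$$

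where the last step uses concavity in $\xi$. This proves (2).

Applying (2) at the root shows that the expected share is at least $\rho_h\sigma^*$. This expectation is multilinear in the distributions used at the decision nodes. It can be evaluated exactly from the leaves upwards, with numbers of exponential length. We fix the choices one at a time, never decreasing it, and obtain the required strategy. □

### 4.2. Optimality of the ratio

We use the following standard form of the two-prover theorem. It is obtained from NEXP = PCP(poly, $O(1)$) (see [1, Chapter 11], and [2] for its origin), the clause-versus-variable game and parallel repetition [17].

**Fact.** *For every language in NEXP and every $\eta>0$, there are finite sets $A,B$ and a polynomial-time algorithm with the following property. From an input and a uniform random string $r$ of polynomial length, it computes two questions $Q(r),Q'(r)$ and a map $\phi_r:A\to B$. On a positive input, there are functions $f,f'$ with*
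$$\phi_r\big(f(Q(r))\big)=f'(Q'(r))$$
*for all $r$. On a negative input, this equality has probability at most $\eta$ for all $f,f'$.*

**Proposition 10** *(Optimistic lower bound). Fix $h\ge1$ and $\varepsilon>0$. For the optimistic criterion, on diagrams with $h$ rounds and private scales, it is NEXP-hard to distinguish $\sigma^*=1$ from $\sigma^*\le\rho_h+\varepsilon$. Hence no exponential-time algorithm achieves a constant ratio above $\rho_h$ on these diagrams, unless EXP = NEXP.*

**Proof.** Let $\ell$ be a power of two and $\eta>0$. Both are constants, chosen at the end.

1) A game with $\ell$ players, after [11]: For each pair $e$ of players, draw an independent string $r_e$. The smaller player of $e$ is asked $Q(r_e)$ and answers in $A$. Every other player is asked $Q'(r_e)$ and answers in $B$. Each player sees all his own questions. Applying $\phi_{r_e}$ to his answers in $A$ turns his list of answers into a *verdict* in $\Gamma=B^{\binom{\ell}{2}}$.

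On a positive input, the players can make all verdicts coincide for all strings. On a negative input, two given players have the same verdict with probability at most $\eta$. To see this, fix the strings of all other pairs and apply the Fact to their own pair. All verdicts are then distinct with probability at least $1-\ell^2\eta$.

We also draw a uniform map $g:\Gamma\to\{1,\dots,\ell\}$, shown to nobody. Player $i$ *succeeds* if $g$ maps his verdict to $i$.

2) The diagram: Take an independent copy of this game for each sequence of players of length less than $h$. The strings and maps of all copies form a *seed* of $R$ bits, with $R$ polynomial.

Build an optimistic test diagram with $\binom{M}{M/2}\ge2^R/\eta$. Decode a balanced word as a seed by taking its lexicographic rank among balanced words, modulo $2^R$. This takes polynomial time. A uniform balanced word yields a seed within total variation distance $\eta$ of uniform.

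Before any observation, the decision maker chooses either to *bet* on a word or to *play*. A bet passes iff $W$ is that word. In round $k=1,\dots,h$, a free variable $i_k\in\{1,\dots,\ell\}$ is observed, together with the questions of player $i_k$ in copy $(i_1,\dots,i_{k-1})$. The next decision gives that player's answers. A play passes iff player $i_k$ succeeds in every round $k$. All of this is computed by circuits of polynomial size.

Every balanced word is handled by a bet, and $w_c$ is uniform when $c$ is. By Proposition 2, the share of a strategy is the fraction of balanced words that it handles. In particular, a bet has share at most $\eta$.

3) Positive inputs: Play so that all verdicts coincide in each copy. Then each copy has a successful player, namely the image under $g$ of the common verdict. Following these players gives a passing trajectory for every seed. So $\sigma^*=1$.

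4) Negative inputs: Consider the $k$-round version with a uniform seed. Let $\tau_k$ be the largest probability, over strategies which play, that some sequence $(i_1,\dots,i_k)$ passes. Thus $\tau_0=1$.

Fix a strategy and condition on the strings $r_e$ of the first copy. This fixes the first-round verdicts. If they are distinct, the players succeed independently, each with probability $1/\ell$.

The conditioning also fixes, for each $i$, the continuation of the strategy after $i_1=i$. It is a $(k-1)$-round strategy on the copies whose index begins with $i$, so it has a passing sequence with probability at most $\tau_{k-1}$. These $\ell$ sets of copies are disjoint, and independent of the first map $g$. Therefore

$$\tau_k\le1-\Big(1-\frac{\tau_{k-1}}{\ell}\Big)^{\ell}+\ell^2\eta .$$

Take $\eta=\ell^{-3}$. As a function of $\tau_{k-1}\in[0,1]$, the right-hand side is non-decreasing and tends uniformly to $1-e^{-\tau_{k-1}}$ when $\ell\to\infty$. Since $h$ is fixed, a large enough constant $\ell$ gives $\sigma^*\le\tau_h+\eta\le\rho_h+\varepsilon$.

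Finally, an algorithm with ratio above $\rho_h+\varepsilon$ would separate the two cases, because the share of its output can be computed in exponential time. □

This also shows that the hardness of ONO does not rest on a few exceptional calibrations.

### 4.3. The pessimistic criterion

For the pessimist, whether $\sigma^*=1$ can be decided in polynomial space, by Proposition 5. This does not extend to approximating $\sigma^*$.

**Proposition 11** *(Pessimistic lower bound). Unless EXP = NEXP, no exponential-time algorithm finds a strategy whose pessimistic share is at least a fixed positive fraction of $\sigma^*$. This holds even with one round and private scales.*

**Proof.** Apply the Fact, enlarging $B$ so that $|B|$ is a power of two. A seed consists of $r$ and an independent uniform target $\kappa\in B$, and has $R$ bits. Build a pessimistic test diagram with $\binom{M}{M/2}\ge 2^R|B|/\eta$, with decoding and bets as in Proposition 10. The decoding error and the share of a bet are both at most $\eta/|B|$.

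A decision maker who plays observes a free variable $i\in\{1,2\}$. If $i=1$, he also observes $Q(r)$, and passes iff $\phi_r$ maps his answer to $\kappa$. If $i=2$, he also observes $Q'(r)$, and passes iff his answer is $\kappa$. A strategy which plays is thus a pair $(f,f')$, and it handles a word iff

$$\phi_r\big(f(Q(r))\big)=f'(Q'(r))=\kappa .$$

By Proposition 2, $\sigma^*\ge(1-\eta)/|B|$ on positive inputs, and $\sigma^*\le2\eta/|B|$ on negative ones. Any fixed ratio separates these cases when $\eta$ is small enough. □

## 5. Concluding remarks and perspectives

The low complexity of optimistic PID depends on the number of scales. With a fixed number of them, necessary optimality can be decided with an NP oracle. With one scale per table it is NEXP-complete, even on hidden Markov chains. The pessimistic problem stays in PSPACE, because its requirements can be checked one trajectory at a time. For approximation in exponential time the advantage returns to the optimist, whose best ratio, unless EXP = NEXP, is set exactly by the number of rounds of observation.

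Some questions remain open. We have not tried to minimise the constant $K$ of Proposition 4, and we do not know whether two hidden states suffice. The lower bounds of Section 4 use general circuits, so chains may allow better ratios. Finally, a decision support system may ask the user to compare a few levels. It would be useful to know how the achievable share grows with the number of such questions.
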